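# Sharp limits of frequency recovery from sketched data under a Dirichlet process prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the frequency of a symbol can be recovered from a count-min sketch whose rows are decoded jointly. The $n$ data points and the query come from a Dirichlet process with fixed mass $\theta$, and the sketch uses $M$ fully random hash functions of fixed width $J$. Let $M,n\to\infty$ and $\gamma=((J-1)/\theta-\log J)_+$. If $0<\lambda<\gamma$, an exhaustive-search estimator has error at most $ne^{-\lambda M}$ with probability tending to one. If $\lambda>\gamma$, $n\ge e^{\lambda M}$ and $\log\log n=o(M)$, every estimator achieves this error with probability tending to zero. When $\gamma>0$, exact recovery therefore has a sharp threshold at $M=\gamma^{-1}\log n$. With that many rows, the Dirichlet-smoothed multi-view rules of Beraha, Favaro and Sesia still err by $n/(\log n)^{O(1)}$. The results extend to a class of biased hash functions, with $\log J$ replaced by the entropy of a hash value. Among all linear sketches that give symbols i.i.d. feature vectors with entries in $\{-1,0,1\}$, the least number of counters permitting exact recovery with high probability is $(1+o(1))\theta\log n$.

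## 1 Introduction

### 1.1 Background and motivation

The count-min sketch (CMS) of Cormode and Muthukrishnan (2005) compresses a data set into several rows of counters, one row per hash function. Beraha, Favaro and Sesia (2023a) estimate frequencies from it by a smoothed-Bayesian method. For a single row and a Dirichlet process (DP) prior, their estimator is the Bayes estimator. For several rows the joint posterior is hard to evaluate, so they analyse each row separately and combine the results by a *product of experts* or a *minimum of experts*.

They point out that the rows are dependent, which leaves open how much these *multi-view* rules lose. The DP is the natural setting for this question. Each single-row expert is then an exact posterior, so any loss comes from the aggregation. We find the best error that joint decoding can achieve with many rows of fixed width. For wide enough rows, it is exponentially smaller than the error of either rule.

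### 1.2 Problem statement

Given data $X_1,\dots,X_n$ and hash functions $h_1,\dots,h_M$ with values in $[J]=\{1,\dots,J\}$, the sketch consists of the counters
$$C_{l,j}=\sum_{i=1}^n\mathbf 1[h_l(X_i)=j],\qquad l\in[M],\ j\in[J].$$
The target is the frequency $f=\sum_{i\le n}\mathbf 1[X_i=X_{n+1}]$ of a query $X_{n+1}$. An *estimator* $\hat f$ is any function of the sketch and of the hash values of the query. It is not told which other symbols occur in the data.

### 1.3 Related works

The DP model for sketches is due to Cai, Mitzenmacher and Adams (2018), whose multi-row formula is the product of experts. Dolera, Favaro and Peluchetti (2023) treat other priors, and Beraha et al. (2023b) compute the posterior given one entire row. Ting (2018) develops likelihood methods that model the counter errors as independent draws from one distribution. To our knowledge, none of these works determines the error of the joint posterior.

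Joint decoding is well developed when the symbols are known (Lu et al., 2008), or when the sketch stores information about them, as invertible Bloom lookup tables do (Klausen, Pagh and Walzer, 2026). Without that information, the task resembles hidden subset sum (Nguyen and Stern, 1999) and finite-alphabet source separation. For the latter, Behr and Munk (2017) prove stable recovery with a fixed number of sources. Here the number of relevant sources is proportional to $M$, and their weights span an exponential range.

We borrow several ideas. The counting of subspaces in Lemma 3 adapts the flag method of Ford, Green and Koukoulopoulos (2023). The greedy argument in Lemma 5 follows Tao and Vu (2009), with random rounding as in Tikhomirov (2020). The separate treatment of dense and sparse vectors follows Rudelson and Vershynin (2008). The role of $\theta=1/\log2$ for subset sums of Ewens partitions appears in Brito et al. (2016).

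### 1.4 Main contributions

All our results assume a DP prior with fixed mass $\theta$ and fully random hashing.

The first is the exact error exponent for fixed width and $M\to\infty$ (Theorem 4). When positive, it equals $(J-1)/\theta-\log J$ per row: each free counter contributes $1/\theta$, and each hash function costs its entropy. The lower bound is a strong converse, valid when $\log\log n=o(M)$ and the error tolerance is at least one. The upper bound continues down to zero error, which gives the sharp number of hash functions for exact recovery (Corollary 5). By comparison, the multi-view rules have only polynomial accuracy in $M$ when $\theta<J$ and $n$ is superpolynomial in $M$ (Proposition 1).

The second concerns redesigning the sketch. Under the analogous growth conditions, no linear sketch with i.i.d. feature vectors with entries in $\{-1,0,1\}$ has an exponent above $1/\theta$ per counter. A wide CMS, decoded jointly, comes arbitrarily close to this value (Theorem 6).

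### 1.5 Organization of the paper

Section 2 sets up the model and analyses the multi-view rules. Section 3 gives the optimal exponent, and Section 4 treats general linear sketches. Section 5 discusses limitations. The proofs are in the appendices.

## 2 Preliminary results

### 2.1 Statistical framework and problem setup

Let $P\sim\mathrm{DP}(\theta,G_0)$ with $G_0$ non-atomic, and let $X_1,\dots,X_{n+1}$ be i.i.d. from $P$. The *label* of a symbol is its vector $b\in[J]^M$ of hash values. Distinct symbols have independent labels, whose coordinates are i.i.d. from a fixed law $p=(p_1,\dots,p_J)$ with $J\ge2$ and all $p_j>0$. The usual CMS has uniform $p$. We write $a$ for the label of the query, $\mathsf H$ for the entropy of $p$, and $d=J-1$. Logarithms are natural, and "w.h.p." means with probability tending to one.

Call $p$ *balanced* if, for every partition of $[J]$ into $g$ groups, the group index has entropy at least $(g-1)\mathsf H/d$. Every law on two buckets is balanced. So is the uniform law, because convexity gives $s\log s\le(s-1)J\log J/d$ for $1\le s\le J$. Define
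$$\gamma=\Big(\frac{J-1}{\theta}-\mathsf H\Big)_+ .\tag{1}$$

Given $n$, one counter in each row is redundant. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^d$, let $\mathbf e_J=0$, and put
$$\chi(b)=(\mathbf e_{b(1)},\dots,\mathbf e_{b(M)},1)\in\mathbb Z^{B+1},\qquad B=dM .$$
We identify the sketch $\mathbf C$ with the sum of $\chi$ over the labels of $X_1,\dots,X_n$.

A *configuration* is a sequence of atoms $\omega=(w_k,b_k)_{k\ge1}$ with summable weights $1\ge w_1>w_2>\cdots>0$. Let $\Pi$ be the configuration whose weights form a Poisson process of intensity $\theta\,dw/w$ on $(0,1]$, with independent random labels.

To pass from weights to counts, put $x_i=\exp(-\sum_{j=i+1}^n1/j)$. Set $[w]_n=i$ for $w\in(x_{i-1},x_i]$, and $[w]_n=0$ for $w\le x_0$. Write
$$\mathbf W_n(\omega)=\sum_k[w_k]_n\,\chi(b_k),\qquad T_n(\omega)=\sum_k[w_k]_n,$$
omitting the argument when it is $\Pi$. The next lemma is a form of the conditioning relation for the Ewens formula (Arratia, Barbour and Tavaré, 2003).

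**Lemma 1.** *Let $a$ be a random label independent of $\Pi$. Then $(f,\mathbf C,a)$ has the law of $(n-T_n,\ \mathbf W_n+(n-T_n)\chi(a),\ a)$ given $T_n\le n$, and $\inf_n\Pr[T_n\le n]>0$. Moreover $|[w]_n-nw|\le1$ and $\mathbb E\sum_k|[w_k]_n-nw_k|=O(\log n)$.*

The results of this section are proved in Appendix A.

### 2.2 The limitations of multi-view rules

Take uniform $p$, and let $c_l$ be the counter of the query in row $l$. Under DP smoothing, the $l$-th expert is the beta-binomial law with parameters $(c_l,1,\theta/J)$. The product-of-experts estimator is the mean of the normalized product of these laws. The minimum-of-experts estimator is the expected minimum of independent draws from them. The CMS estimator is $\min_lc_l$.

**Proposition 1.** *Let $p$ be uniform, $\theta<J$, $M\to\infty$ and $\log n/\log M\to\infty$. There is $C=C(\theta,J)$ such that each of these three estimators satisfies $|\hat f-f|\ge nM^{-C}$ w.h.p.*

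The condition $\theta<J$ holds whenever $\gamma>0$.

### 2.3 An information identity

The constant (1) can be seen in the limit $n=\infty$. Let $V=P(\{X_{n+1}\})$, and let $\mathbf Y\in\mathbb R^{dM}$ list the masses that $P$ gives to the first $d$ buckets of each row. We write $I$ for mutual information.

**Proposition 2.** *For every $M\ge1$,*
$$I(V;\mathbf Y\mid a)+I(a;\mathbf Y)=\frac{M(J-1)}{\theta}.$$
*In particular, $I(V;\mathbf Y\mid a)\ge\gamma M$.*

The proof is a self-similarity computation of the kind used for Furstenberg entropy; see Ledrappier and Lessa (2021). The sketch holds a fixed amount of information about the queried atom. Up to $M\mathsf H$ of it describes the label, which the estimator already knows. Information alone does not give a point estimate, since a posterior can concentrate on many widely separated values. The main work lies in excluding this possibility.

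## 3 Optimal frequency estimation

### 3.1 Outline of the approach

A heuristic dimension count, in the spirit of Wu and Verdú (2010), guides the proof. About $\theta t$ atoms have weight above $e^{-t}$. Refining the resolution by a factor $e$ exposes one more nat in each of the $dM$ counters. This must pay for one more nat of each of the $\theta t$ weights, and for the labels of $\theta$ new atoms. The budget suffices while $\theta t+\theta M\mathsf H<dM$, that is, while $t<\gamma M$.

To make this rigorous, we compare two typical configurations with the same sketch at the largest scale on which they differ. A Fourier argument shows that few of the heavier weights can differ there. The remaining weights are then identified from the translations under which the law of a row overlaps itself. Finally, the weights determine the labels.

### 3.2 Stability of the sketch

For configurations $\omega$ and $\omega'$, let $\Delta_k=|w_k-w_k'|$ if $b_k=b_k'$, and $\Delta_k=\max(w_k,w_k')$ otherwise. Put $\Delta(\omega,\omega')=\sup_k\Delta_k$.

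**Theorem 3.** *Let $p$ be balanced, $0<\lambda<\gamma$, $M\to\infty$ and $n\ge e^{\lambda(M-1)}$. There are a constant $C$ and sets $\mathcal G=\mathcal G_{M,n}$, with $\Pi\in\mathcal G$ w.h.p., such that any $\omega,\omega'\in\mathcal G$ with $\mathbf W_n(\omega)=\mathbf W_n(\omega')$ satisfy the following.*

*(i) $\Delta(\omega,\omega')\le M^Ce^{-\lambda M}$.*

*(ii) If also $n\le e^{\lambda M}$, then $[w_k]_n=[w'_k]_n$ and $b_k=b'_k$ whenever either count exceeds $M^C$.*

Appendix B contains the proof. The theorem recovers all the large atoms at once, without any query.

### 3.3 The optimal error exponent

**Theorem 4.** *Fix $\theta$ and a balanced law $p$, and let $M,n\to\infty$.*

*(i) If $0<\lambda<\gamma$, some estimator satisfies $\Pr[|\hat f-f|\le ne^{-\lambda M}]\to1$.*

*(ii) If $\lambda>\gamma$, $n\ge e^{\lambda M}$ and $\log\log n=o(M)$, every estimator satisfies $\Pr[|\hat f-f|\le ne^{-\lambda M}]\to0$.*

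**Corollary 5.** *Suppose $p$ is balanced and $\gamma>0$, and put*
$$M^*=\frac{\theta\log n}{J-1-\theta\mathsf H}.$$
*Fix $\epsilon\in(0,1)$ and let $n\to\infty$. If $M\ge(1+\epsilon)M^*$, some estimator has $\Pr[\hat f=f]\to1$. If $M\le(1-\epsilon)M^*$, every estimator has $\Pr[\hat f=f]\to0$.*

Both are proved in Appendix C. The lower bound also uses Theorem 3. Because labels can be read from the sketch, they consume their full share $M\mathsf H$ of the information.

### 3.4 Examples

**Uniform hashing.** Here $\mathsf H=\log J$. If $\gamma>0$ and $M=\lceil2M^*\rceil$, joint decoding returns $f$ exactly w.h.p. On the same sketch, the three rules of Proposition 1 err by at least $n/(\log n)^{O(1)}$.

The sample has about $\theta\log n$ distinct symbols, so the threshold corresponds to $d/(d-\theta\mathsf H)$ counters per symbol. For $\theta=10$, this limiting ratio is as follows.

| $J$ | 50 | 100 | 500 | 1000 |
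|---|---|---|---|---|
| Counters per distinct symbol | 4.96 | 1.87 | 1.14 | 1.07 |

**Biased hashing.** Among balanced laws of a given width, the uniform law has the smallest exponent. With $J=2$, taking $p_1$ small makes $\gamma$ arbitrarily close to $1/\theta$. For $\theta=10$, a fair binary hash has $\gamma=0$, while $p_1=10^{-3}$ gives 1.09 counters per symbol.

## 4 Sketches with a given number of counters

A *linear sketch with $B$ counters* assigns i.i.d. feature vectors in $\{-1,0,1\}^B$ to the distinct symbols and stores their sum over the sample. The law of the feature vector is arbitrary and may depend on $B$ and $n$. An estimator sees this sum, $n$, and the features of the query. This class includes every CMS with $M(J-1)\le B$, as well as signed variants.

**Theorem 6.** *Fix $\theta,\lambda>0$. Let $B\to\infty$, $n\ge e^{\lambda B}$ and $\log\log n=o(B)$. Say that an estimator succeeds if $|\hat f-f|\le ne^{-\lambda B}$ w.h.p.*

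*(i) If $\lambda>1/\theta$, no estimator based on a linear sketch with $B$ counters succeeds.*

*(ii) If $\lambda<1/\theta$, some estimator based on a uniform CMS of fixed width with at most $B$ counters succeeds.*

*(iii) For every $\lambda>0$, the estimator $\min_lc_l$ with uniform hashing does not succeed, however $M$ and $J$ are chosen with $M(J-1)\le B$.*

*Moreover, the least $B$ for which some linear sketch permits exact recovery w.h.p. is $(1+o(1))\theta\log n$.*

The proof is in Appendix C.4.

## 5 Discussion

These limits are statistical. Our estimator searches over configurations, and we do not know whether an efficient algorithm attains the exponent $\gamma$. Errors are measured in probability. Mean squared error is also affected by rare hash collisions, and we have not determined its exponent. The proofs use fully independent hash values and the scale invariance of the DP. They do not cover pairwise independent hash families or power-law priors.

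## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 1

Comparing sums with integrals gives $i/n\le x_i\le(i+1)/(n+1)$, so $|[w]_n-nw|\le1$. The expected total rounding error is at most $\theta\sum_{i\le n}1/i+\theta nx_0=O(\log n)$.

The numbers of atoms of $\Pi$ with count $i=1,\dots,n$ are independent Poisson$(\theta/i)$ variables. Let $r\ge0$ and $r+\sum_iiz_i=n$. By the Ewens formula for $n+1$ observations, the probability that $f=r$ and that exactly $z_i$ other symbols occur $i$ times, for every $i$, is
$$\frac{n!}{(\theta+1)\cdots(\theta+n)}\prod_{i\le n}\frac{(\theta/i)^{z_i}}{z_i!}.$$
This is the Poisson law conditioned on $T_n\le n$. Comparing normalizing constants gives $\Pr[T_n\le n]=\prod_{i\le n}(1+\theta/i)e^{-\theta/i}$, which has a positive limit. ∎

### A.2 Proof of Proposition 1

Add an independent row $M+1$. For a large constant $A$, the following hold w.h.p. in $\Pi$. In every row, some atom heavier than $M^{-A}$ shares the bucket of $a$. For every pair of rows, some such atom does so in exactly one of the two. Indeed, each relevant number of atoms is Poisson with mean at least a constant times $A\log M$.

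Given their number, these atoms have independent weights with density at most $M^A$. By Lemma 1 and a union bound over pairs of rows, w.h.p.
$$c_l-f\ge G,\qquad |c_l-c_{l'}|\ge G\quad(l\ne l'),\qquad G:=nM^{-A-3}.\tag{2}$$
This proves the claim for the CMS estimator.

Each expert is stochastically smaller than the beta-binomial law with parameters $(n,1,\theta/J)$. For fixed $x>0$, that law gives $[0,xn]$ probability bounded away from zero. The minimum-of-experts estimate is therefore $o(n)$, whereas $f/n$ converges in law to Beta$(1,\theta)$.

For the product of experts, put $\nu=1-\theta/J\in(0,1)$ and $g(x)=\Gamma(x+1-\nu)/x!$. Then $g(x)/g(x-1)=1-\nu/x$ and $g(x)\asymp(x+1)^{-\nu}$. The product law is proportional to $\prod_lg(c_l-r)$ on $0\le r\le c_{\min}$.

We compare the estimates from rows $1,\dots,M$ and from rows $2,\dots,M+1$. Let $c<c'$ be the values $c_1,c_{M+1}$ in increasing order. By exchangeability and (2), w.h.p. neither is the smallest counter. The log-ratio of the two product laws is then, up to a constant,
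$$\phi(r)=\log g(c-r)-\log g(c'-r),$$
and $\phi(r+1)-\phi(r)\ge\nu G/n^2$. Along the geometric interpolation between the two laws, the mean has derivative $\mathrm{Cov}(r,\phi(r))\ge\nu Gn^{-2}\,\mathrm{Var}(r)$.

In the variable $x=c_{\min}-r$, each interpolating law is proportional to $g(x)$ times a decreasing factor. That factor varies by a bounded ratio on $[0,G/M]$. Hence any $y$ consecutive integers have probability $O((yM/G)^{1-\nu})$, and $\mathrm{Var}(r)\gtrsim(G/M)^2$. So w.h.p. the two estimates differ by at least a constant times $nM^{-3A-11}$.

Given the data and rows $2,\dots,M$, the two estimates are i.i.d. If each is within $nM^{-3A-12}$ of $f$ with probability $s$, then both are with probability at least $s^2$. Thus $s\to0$. ∎

### A.3 Proof of Proposition 2

The queried atom is a size-biased pick from $P$. The stick-breaking representation (Sethuraman, 1994) gives
$$\mathbf Y=V(\mathbf e_{a(l)})_{l\le M}+(1-V)\mathbf Y',$$
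where $V\sim\mathrm{Beta}(1,\theta)$, $a$ and $\mathbf Y'$ are independent, and $\mathbf Y'$ has the law of $\mathbf Y$.

The vector $\mathbf Y$ is a full-rank affine image of a Dirichlet vector on $[J]^M$, which has bounded support and finite differential entropy. So the differential entropy $h(\mathbf Y)$ is finite, and
$$I(V,a;\mathbf Y)=h(\mathbf Y)-h(\mathbf Y')-dM\,\mathbb E\log(1-V)=dM/\theta.$$
The chain rule and $I(a;\mathbf Y)\le M\mathsf H$ finish the proof. ∎

## Appendix B. Proof of Theorem 3

### B.1 Windows and colourings

Number the buckets so that $p_J=\max_jp_j$, and put $c_0=\sum_j\log(1/p_j)$. We write $\|\cdot\|$ for the maximum norm and assume throughout that $M$ is large.

Choose $\theta_1>\theta$ with $\delta:=d-\theta_1\mathsf H>\theta_1\lambda$. Put $\kappa=\theta_1\mathsf H/d<1$, so that $\delta=d(1-\kappa)$. Choose $\alpha\in(0,1/10)$ with
$$(1-2\alpha)\delta-\theta_1\lambda>6\alpha(1+\theta_1\lambda),\tag{3}$$
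and set
$$\beta=\frac{\alpha\min(1,\delta)}6,\quad N=\lceil M^{1-\alpha}\rceil,\quad Q=e^{\lceil\log M\rceil},\quad\tau=\log^3M,\quad\sigma_0=\frac{\beta\log M}{2c_0}.$$

Fix a positive integer $A$. A *window* is an interval $(\varepsilon,r]\subset[e^{-\lambda M},1]$ with $r/\varepsilon\in\{Q,\dots,Q^A\}$. The $K$ atoms heavier than $r$ are the *upper* atoms. The *profile* $u=(u_1,\dots,u_m)$ lists the weights in the window, divided by $\varepsilon$. The *height* of its $i$-th atom is $\ell_i=\lceil\log u_i\rceil$.

List the window atoms of $\Pi$ by non-increasing height, breaking ties at random. Given the heights, the $u_i$ are then independent, and $u_i$ has density at most $e^{1-\ell_i}$.

A *colouring* $\xi$ assigns a bucket to each atom of a list. Put
$$p(\xi)=\prod_ip_{\xi_i},\qquad S_u(\xi)=\sum_iu_i\mathbf e_{\xi_i}\in\mathbb R^d.$$
Row $l$ induces a colouring $\xi_l$ of the window atoms and a colouring $\eta_l$ of the upper atoms. A colouring is *$\sigma$-regular* if
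$$\#\{i:\xi_i=j,\ \ell_i\le\ell\}\le\theta_1p_j\ell+\sigma\qquad\text{for all }j\in[J],\ \ell\ge1.$$
Call $\varepsilon$ *calm* if, in at least $(1-\alpha)M$ rows, the colouring of all atoms heavier than $\varepsilon$ is $\sigma_0$-regular, with heights measured from $\varepsilon$.

All probability bounds below are uniform over windows.

**Lemma 2.** *There are constants $A_0$ and $C_1$, independent of $A$, such that the following hold with $\sigma_1=C_1\log M$.*

*(a) For each window, with probability $1-o(1/M)$: $K\le\theta_1\lambda M$; $m\le\log^2M$; the atoms below the window have total weight at most $\varepsilon\log M$; and every $\xi_l$ is $\sigma_1$-regular.*

*(b) Any given $\varepsilon$ is calm w.h.p. Also, w.h.p. more than half of any $A_0$ consecutive powers of $Q$ in $[e^{-\lambda M},1]$ are calm.*

*(c) Take $\exp(O(N\log M))$ events concerning a single row, possibly depending on the weights. With probability $1-o(1/M)$, the frequency of each event among the rows is within $M^{-\alpha/3}$ of its probability given the weights.*

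*Proof.* The bounds on $K$ and $m$ are Poisson tail bounds. The weight below the window, divided by $\varepsilon$, is distributed as $\sum_kw_k$, which has all exponential moments. By Chernoff's bound, a row violates $\sigma$-regularity at a given $(j,\ell)$ with probability at most $e^{-c(\ell+\sigma)}$, for a constant $c>0$. This proves (a) for large $C_1$. With Markov's inequality, it also proves the first claim of (b).

For a large integer $A'$, w.h.p. no row has a violation with $\ell>A'\log Q$ at any of the powers of $Q$ in question. The other violations at $\varepsilon$ depend only on the atoms in $(\varepsilon,Q^{A'}\varepsilon]$. They affect more than $\alpha M$ rows with probability $O(e^{-c\sigma_0})$, a negative power of $M$. These events are independent for exponents in one residue class modulo $A'$. If half of $A_0$ consecutive powers are affected, then at least $A_0/(2A')$ in one class are. For large $A_0$ this has probability $o(1/M)$, which proves (b).

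Given the weights, the rows are i.i.d., so (c) follows from Hoeffding's inequality. ∎

From now on profiles have at most $\log^2M$ entries. Two profiles have the same *type* if they have the same length and the same values of $\ell_i$ and $\lfloor Mu_i\rfloor$ for all $i$. There are $\exp(O(\log^3M))$ types. Profiles of one type have the same regular colourings, and their sums $S_u(\xi)$ differ by at most 1.

### B.2 A moment bound

Fix the heights and colourings $\xi^1,\dots,\xi^R$. For colourings $\zeta^1,\dots,\zeta^R$, let $D$ be the $dR\times m$ matrix with $i$-th column $(\mathbf e_{\zeta_i^t}-\mathbf e_{\xi_i^t})_{t\le R}$. Thus $Du=(S_u(\zeta^t)-S_u(\xi^t))_{t\le R}$. A *pivot* is a column outside the span of the earlier columns.

**Lemma 3.** *Let $G(y)=\prod_{j\le d}g_j(y_j)$, where the $g_j$ are probability densities bounded by $\rho\le1$. For $\mathcal I\subset[m]$,*
$$\mathbb E\sum\prod_{t\le R}G\big(S_u(\zeta^t)-S_u(\xi^t)\big)\le C_R\,e^{Rc_0\sigma}\Big(\rho^{dR-|\mathcal I|}\prod_{i\in\mathcal I}\min(\rho,e^{-\ell_i})\Big)^{1-\kappa},$$
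*where the sum is over tuples of $\sigma$-regular colourings with pivot set $\mathcal I$.*

*Proof.* We first count the tuples. Fix their colours at the pivots, in one of at most $J^{dR^2}$ ways. This determines the span $E_\ell$ of the pivots of height at least $\ell$. The space $E_\ell$ contains every column of height $\ell$.

View $\mathbb R^{dR}$ as $R$ blocks. Let $E_{\ell,t}\subset\mathbb R^d$ consist of the $t$-th blocks of those vectors in $E_\ell$ whose earlier blocks vanish. Then
$$\sum_{\ell\ge1}\sum_{t\le R}\dim E_{\ell,t}=\sum_{\ell\ge1}\dim E_\ell=\sum_{i\in\mathcal I}\ell_i.\tag{4}$$

Fix $t$, and call colours $j,j'$ equivalent at height $\ell$ if $\mathbf e_j-\mathbf e_{j'}\in E_{\ell,t}$. Given $\zeta^1,\dots,\zeta^{t-1}$, the class of $\zeta^t_i$ at height $\ell_i$ is determined. To see this, subtract the $i$-th columns of two completions.

Let $h_\ell(j)=\log(p(\text{class of }j)/p_j)$, which is non-increasing in $\ell$ and eventually zero. If there are $g$ classes, affine independence of the $\mathbf e_j$ gives $\dim E_{\ell,t}\ge J-g$. Since $p$ is balanced,
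$$\sum_jp_jh_\ell(j)\le\frac{(J-g)\mathsf H}d\le\frac{\mathsf H}d\dim E_{\ell,t}.$$
For a $\sigma$-regular $\zeta$, summation by parts gives
$$\sum_ih_{\ell_i}(\zeta_i)=\sum_{j,\ell}\big(h_\ell(j)-h_{\ell+1}(j)\big)\,\#\{i:\zeta_i=j,\ \ell_i\le\ell\}\le\kappa\sum_\ell\dim E_{\ell,t}+c_0\sigma.$$
The numbers $\exp(-\sum_ih_{\ell_i}(\zeta_i))$ sum to one over all colourings with the prescribed classes. So there are at most $\exp(\kappa\sum_\ell\dim E_{\ell,t}+c_0\sigma)$ choices of $\zeta^t$. By (4), the number of tuples is at most $J^{dR^2}e^{Rc_0\sigma}\prod_{i\in\mathcal I}e^{\kappa\ell_i}$.

Now fix a tuple, and let $\mathcal I'$ consist of the pivots with $e^{-\ell_i}<\rho$. Choose $|\mathcal I'|$ rows of $D$ forming a nonsingular minor with these columns. Its determinant is a nonzero integer. Integrate the corresponding factors over $(u_i)_{i\in\mathcal I'}$, and bound the other factors by $\rho$. The expectation for this tuple is at most
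$$e^{dR}\rho^{dR-|\mathcal I|}\prod_{i\in\mathcal I}\min(\rho,e^{-\ell_i}).$$
The claim follows from $\rho\le\rho^{1-\kappa}$ and $e^{\kappa\ell}\min(\rho,e^{-\ell})\le\min(\rho,e^{-\ell})^{1-\kappa}$. ∎

For a probability density $g$ on $\mathbb R$, define the *overlap*
$$\mathrm{Ov}_u(g)=\sum_\xi p(\xi)\sum_{\zeta\ \sigma_0\text{-regular}}g^{\otimes d}\big(S_u(\zeta)-S_u(\xi)\big).$$
Choose an integer $A_1$, independent of $A$, with $e^{c_0\sigma_1}Q^{-(1-\kappa)A_1}\le M^{-4}$. Call a window atom *high* if $u_i>Q^{A_1}$.

Let $\mathcal P_s(u)$ be the set of colourings $\xi$ having a *partner*, meaning a $\sigma_1$-regular $\zeta$ with $\|S_u(\zeta)-S_u(\xi)-s\mathbf e_1\|\le\tau$. Put $c_*=p_J(1-p_J)/4$.

**Lemma 4.** *For each window, the following hold with probability $1-o(1/M)$.*

*(a) For all $g$ in any fixed family of $M^{O(1)}$ densities bounded by 1,*
$$\mathrm{Ov}_u(g)\le M^\beta(\sup g)^\delta.\tag{5}$$

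*(b) For every row $l$, each $\sigma_1$-regular $\zeta$ with $\|S_u(\zeta)-S_u(\xi_l)\|\le\tau$ agrees with $\xi_l$ on the high atoms.*

*(c) For every integer $s$ with $|s|\le2Q^A$: if $p(\mathcal P_s(u))\ge p_J-c_*$, then $|s|$ is within $Q^{A_1+4}$ of $0$ or of some $u_i$; and if $p(\mathcal P_s(u))\ge1-c_*$, then $|s|\le Q^{A_1+4}$.*

*Proof.* (a) There are at most $(m+1)^{dR}$ pivot sets. Lemma 3 therefore gives
$$\mathbb E\,\mathrm{Ov}_u(g)^R\le C_R\big[(m+1)^dM^{\beta/2}(\sup g)^\delta\big]^R.$$
Apply Markov's inequality with a large constant $R$.

(b) Fix $y\in\mathbb R^d$ and $\xi^1,\dots,\xi^R$. Apply Lemma 3 with $\rho=1$ and with $g_j$ uniform on $[y_j-\tau,y_j+\tau]$. By the choice of $A_1$,
$$\Pr\left[\begin{array}{c}\text{there are }\sigma_1\text{-regular }\zeta^1,\dots,\zeta^R\text{ with at least }R\text{ high pivots}\\ \text{and }\|S_u(\zeta^t)-S_u(\xi^t)-y\|\le\tau\text{ for all }t\end{array}\right]\le M^{-3R}.\tag{6}$$
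Take $R=1$ and $y=0$, and sum over the rows.

(c) Take $R=A+1$ and $y=s\mathbf e_1$, and draw the $\xi^t$ independently at random. By Markov's inequality, with probability $1-o(1/M)$ the event in (6) has conditional probability less than $c_*^R$ given $u$, for every $s$.

Fix $s$ and choose a partner $\zeta$ for each $\xi\in\mathcal P_s(u)$. The *pattern* of $\xi$ is the matrix with columns $\mathbf e_{\zeta_i}-\mathbf e_{\xi_i}$, indexed by the high atoms. Some subspace of dimension less than $R$ contains all rows of all patterns, except for a set of $\xi$ of probability less than $c_*$. Otherwise each successive draw would, with probability at least $c_*$, lie in $\mathcal P_s(u)$ and raise the rank if that rank were still below $R$. The event in (6) would then have probability at least $c_*^R$.

This subspace contains at most $3^R$ vectors with entries in $\{0,\pm1\}$, so it accounts for at most $3^{dR}$ patterns. A nonzero column determines $\xi_i$. Hence a pattern with $z$ nonzero columns has probability at most $p_J^z$. Choose a constant $z_0$ with $3^{dR}p_J^{z_0}\le c_*$, and discard the patterns with $z>z_0$. In all we have discarded probability at most $2c_*$.

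Each remaining pattern $\Phi$ satisfies $\|\Phi u-s\mathbf e_1\|\le\tau+mQ^{A_1}$, so any two satisfy $\|(\Phi-\Phi')u\|\le Q^{A_1+1}$. There are $(\log M)^{O(1)}$ linear forms with at most $2z_0$ nonzero coefficients, all in $\{\pm1,\pm2\}$. If such a form involves an atom with $u_i>Q^{A_1+3}$, its modulus is at most $Q^{A_1+1}$ with probability $O(Q^{-2})$. We exclude these events, which do not depend on $s$.

All remaining patterns then agree on the atoms with $u_i>Q^{A_1+3}$. If they have $z$ nonzero columns there, then $p(\mathcal P_s(u))\le p_J^z+2c_*$. Under the first hypothesis of (c), some pattern remains and $z\le1$. Under the second, $z=0$. The first coordinate of the partner relation gives the conclusion, since $\tau+mQ^{A_1+3}\le Q^{A_1+4}$. ∎

### B.3 Excluding changes to many weights

Let $\psi(x)=1-(\min_jp_j)^2(1-\cos x)$. This is the characteristic function of a symmetric step in $\{-1,0,1\}$, and it is positive. Let $\Lambda$ be a sum of $N$ such steps, so that $\max_i\Pr[\Lambda=i]=O(N^{-1/2})$. Put
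$$\mathcal V=M^{-1/2}\mathbb Z\cap[-2Q^A,2Q^A].$$

For a tuple $\mathbf s=(s_1,\dots,s_t)$ from $\mathcal V$, let $g_{\mathbf s}$ be the density of a standard normal variable plus $\sum_is_i\Lambda_i$, where the $\Lambda_i$ are independent copies of $\Lambda$. Its Fourier transform $e^{-x^2/2}\prod_i\psi(s_ix)^N$ is positive. Hence $\rho(\mathbf s):=g_{\mathbf s}(0)=\sup g_{\mathbf s}\le1$.

Call a profile *generic* if (5) holds for every $g_{\mathbf s}$ with $t\le t_0:=\lceil(A+2)/\alpha\rceil$. By Lemma 4(a), the profile of $\Pi$ is generic with probability $1-o(1/M)$.

A *rival* consists of the following:

- a generic profile $u'$;
- a vector $v\in[-Q^A,Q^A]^K$ with at least $N$ entries of modulus at least 1;
- a set $\mathcal L$ of at least $(1-2\alpha)M$ rows in which $\xi_l$ is $\sigma_0$-regular;
- $\sigma_0$-regular colourings $\zeta_l$ of $u'$, for $l\in\mathcal L$, such that

$$\|S_u(\xi_l)+S_v(\eta_l)-S_{u'}(\zeta_l)\|\le\tau/2\quad(l\in\mathcal L),\qquad\prod_{l\in\mathcal L}p(\zeta_l)\ge\prod_{l\in\mathcal L}p(\xi_l).$$

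**Lemma 5.** *For each window, with probability $1-o(1/M)$ there is no rival.*

*Proof.* Condition on the weights, and assume that $u$ is generic and $K\le\theta_1\lambda M$.

*Discretization.* Replace $u'$ by a fixed generic representative of its type. Round the entries of $v$ to neighbouring points of $\mathcal V$, independently and without bias. By Hoeffding's inequality, some rounding changes every $S_v(\eta_l)$ by at most $\log M$. It therefore suffices to treat representatives $u'$ and vectors $v\in\mathcal V^K$ with $N$ entries of modulus at least $1/2$, using tolerance $\tau$.

For a rival, $\prod_{l\in\mathcal L}\sqrt{p(\zeta_l)/p(\xi_l)}\ge1$. So for fixed $(u',v,\mathcal L)$, a rival exists with probability at most $q^{|\mathcal L|}$, where
$$q=\sum_{\xi,\zeta}\sqrt{p(\xi)p(\zeta)}\ \Pr_\eta\big[\|S_u(\xi)+S_v(\eta)-S_{u'}(\zeta)\|\le\tau\big].$$
In this proof, sums over colourings run over the $\sigma_0$-regular ones.

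*Fourier bound.* For $x\in\mathbb R^d$, put $F_u(x)=\sum_\xi\sqrt{p(\xi)}\,e^{\mathrm ix\cdot S_u(\xi)}$ and $\Psi(x)=\prod_j\psi(x_j)$. Expanding the squared modulus shows that
$$\Big|\sum_jp_je^{\mathrm ix\cdot\mathbf e_j}\Big|\le1-(\min_jp_j)^2\sum_{j\le d}(1-\cos x_j)\le\Psi(x).$$
Bound $\mathbf 1[\|y\|\le\tau]$ by $e^{d/2}e^{-|y|^2/2\tau^2}$, where $|\cdot|$ is the Euclidean norm. Fourier inversion gives
$$q\le C\tau^d\int\prod_{i\le K}\Psi(v_ix)\,\big(|F_u(x)|^2+|F_{u'}(x)|^2\big)\,e^{-|x|^2/2}\,dx.\tag{7}$$

*Small sets of possible entries.* Define
$$\mathcal C(\mathbf s)=\{z\in\mathcal V:\rho(\mathbf s,z)\ge M^{-\alpha}\rho(\mathbf s)\}.$$
We have $\rho(\mathbf s,z)=\sum_i\Pr[\Lambda=i]\,g_{\mathbf s}(iz)$, and the term $i=0$ is at most $M^{-\alpha}\rho(\mathbf s)/2$. Since $g_{\mathbf s}$ is a mixture of unit-variance normal densities, $\sum_{z\in\mathcal V}g_{\mathbf s}(iz)\le1+\sqrt M/|i|$ for $i\ne0$. The terms with $i\ne0$, summed over $z$, therefore total $O(\sqrt{M/N}\log M)$. It follows that
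$$|\mathcal C(\mathbf s)|\le M^{2\alpha}/\rho(\mathbf s).\tag{8}$$

*Greedy selection.* Take any batch of $N$ factors $\Psi(v_ix)$ in (7). By the arithmetic–geometric mean inequality, the batch can be replaced by the $N$-th power of one of its members without decreasing the integral.

Do this first with $N$ entries of modulus at least $1/2$, and call the selected entry $s_1$. Then $\rho(s_1)=O(N^{-1/2})\le M^{-1/3}$. As long as $N$ unused entries lie outside $\mathcal C(\mathbf s)$, use them as the next batch and append the selected entry to $\mathbf s$.

Each such step divides $\rho$ by at least $M^\alpha$. The variance of $g_{\mathbf s}$ is $O(MQ^{2A})$, so $\rho\ge Q^{-A-1}$ throughout. The procedure thus stops with at most $t_0$ selected entries. At that point $\rho(\mathbf s)\le M^{-1/3}$, and all but $(t_0+1)N$ entries of $v$ lie in $\mathcal C(\mathbf s)$.

Bound the unused factors by 1. The part of the integral involving $F_u$ becomes
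$$(2\pi)^d\sum_{\xi,\zeta}\sqrt{p(\xi)p(\zeta)}\,g_{\mathbf s}^{\otimes d}\big(S_u(\zeta)-S_u(\xi)\big)\le(2\pi)^d\,\mathrm{Ov}_u(g_{\mathbf s}),$$
because $g_{\mathbf s}$ is even. The same holds for $u'$. Both profiles are generic, so $q\le M^{2\alpha}\rho(\mathbf s)^\delta$.

*Union bound.* There are $e^{O(M)}$ choices of $u'$, $\mathcal L$, $\mathbf s$ and the positions and values of the exceptional entries. By (8), each choice contributes at most
$$\Big(\frac{M^{2\alpha}}{\rho(\mathbf s)}\Big)^{\theta_1\lambda M}M^{2\alpha M}\rho(\mathbf s)^{(1-2\alpha)\delta M}.$$
By (3) and $\rho(\mathbf s)\le M^{-1/3}$, this is at most $M^{-cM}$ for a constant $c>0$. ∎

### B.4 Proof of part (i)

Take $A=2A_1+15+A_0$. Let $\mathcal G$ consist of the configurations with the following properties.

- The total rounding error $\sum_k|[w_k]_n-nw_k|$ is at most $\log^2n$.
- The numbers $\log w_k>-\lambda M-1$ are at least $M^{-2}$ from one another and from the integers.
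- The second conclusion of Lemma 2(b) holds.
- In every window whose endpoints are powers of $Q$, the profile is generic and the conclusions of Lemmas 2(a,c), 4(b,c) and 5 hold. The events for Lemma 2(c) are listed in Step 2.

The second property fails with probability $O(1/M)$, by a first moment bound. There are $O(M)$ windows in the last property. Hence $\Pi\in\mathcal G$ w.h.p.

Let $\omega,\omega'\in\mathcal G$ have the same $\mathbf W_n$. Their unrounded sketches $\sum_kw_k\chi(b_k)$ differ by at most $2\log^2n/n\le Q^3e^{-\lambda M}$. Suppose, for a contradiction, that $\Delta=\Delta(\omega,\omega')>Q^{A+3}e^{-\lambda M}$.

Let $r$ be the least power of $Q$ that is at least $\min(1,Q^3\Delta)$, so that $\Delta\le r<Q^4\Delta$. By the separation property, $w_k>r$ if and only if $w_k'>r$. These upper atoms have equal labels in the two configurations. For any $\varepsilon\in\{r/Q,\dots,r/Q^A\}$, put $v_i=(w_i-w_i')/\varepsilon$ for $i\le K$. Then $\|v\|\le Q^A$, and
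$$\|S_u(\xi_l)+S_v(\eta_l)-S_{u'}(\xi_l')\|\le1+\log M\quad\text{for every row }l.\tag{9}$$
We use (9) at three resolutions. Put $\varepsilon_2=rQ^{-2A_1-15}$.

*Step 1: few upper weights differ.* Some $\varepsilon_1\in\{\varepsilon_2/Q,\dots,\varepsilon_2/Q^{A_0}\}$ is calm for both configurations. Work in $(\varepsilon_1,r]$, and let $\mathcal L$ be the set of rows that are $\sigma_0$-regular in both.

Suppose that $N$ entries of $v$ have modulus at least 1. By (9), the configuration with the larger value of $\prod_{l\in\mathcal L}p(\xi_l)$ then supplies a rival to the other, contrary to Lemma 5. Hence $|w_i-w_i'|<\varepsilon_2/Q$ for all but fewer than $N$ upper atoms.

*Step 2: all weights are close.* Work in $(\varepsilon_2,r]$. Round $v$ towards zero to $\tilde v\in M^{-1}\mathbb Z^K$. By Step 1, $\tilde v$ has fewer than $N$ nonzero entries. Let $\tilde u'$ be a fixed representative of the type of $u'$. Consider the following events for a row $(\eta,\xi)$:

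- $\mathcal A$: the point $S_u(\xi)+S_{\tilde v}(\eta)$ is within $\tau/2$ of $S_{\tilde u'}(\zeta)$ for some $\sigma_1$-regular $\zeta$;
- $\mathcal A_k$, for an upper or window atom $k$: this atom has colour $J$, and recolouring it 1 gives a row in $\mathcal A$;
- $\{\xi\in\mathcal P_s(u)\}$ and $\{\xi\in\mathcal P_s(u),\ \text{upper atom }k\text{ has colour }J\}$, for integers $|s|\le2Q^A$.

Over all possible $\tilde v,\tilde u',k,s$, there are $\exp(O(N\log M))$ such events. These are the events used in the definition of $\mathcal G$.

By (9), every row of $\omega$ lies in $\mathcal A$. Thus $\Pr[\mathcal A]=1-o(1)$, and
$$\Pr[\mathcal A_k]=p_J\Pr[\mathcal A\mid k\text{ has colour }1]=p_J-o(1).$$
So a fraction $p_J-o(1)$ of the rows of $\omega$ lie in $\mathcal A_k$.

Recolouring $k$ adds $z\mathbf e_1$, where $z=\tilde v_k$ for an upper atom and $z=w_k/\varepsilon_2$ for a window atom. By (9), each row $l$ in $\mathcal A_k$ has $\xi_l'\in\mathcal P_s(u')$, with $s=\lfloor z\rfloor$. Lemma 2(c) for $\omega'$ gives $p(\mathcal P_s(u'))\ge p_J-o(1)$.

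If $k$ is an upper atom, it also has colour $J$ in these rows of $\omega'$. In a random row, its colour is independent of the window colouring. In that case Lemma 2(c) gives $p(\mathcal P_s(u'))\ge1-o(1)$.

Put $h=2Q^{A_1+4}\varepsilon_2$. By Lemma 4(c), $|w_k-w'_k|\le h$ for upper atoms, and each window weight of $\omega$ is within $h$ of zero or of a window weight of $\omega'$. The same holds with the configurations exchanged.

We show by induction on $k>K$ that $|w_k-w_k'|\le h$ whenever $\max(w_k,w'_k)>Q^{A_1+7}\varepsilon_2$. Say $w_k\ge w_k'$, and choose $k'>K$ with $|w_k-w'_{k'}|\le h$. If $k'<k$, the induction hypothesis gives $w_{k'}-w_k\le2h$, contradicting separation. So $k'\ge k$, and $w_k\ge w_k'\ge w'_{k'}\ge w_k-h$. Consequently
$$|w_k-w_k'|\le Q^{A_1+7}\varepsilon_2\quad\text{for all }k.\tag{10}$$

*Step 3: the labels agree.* Work in $(\varepsilon_3,r]$ with $\varepsilon_3=Q^{A_1+10}\varepsilon_2$. By (10) and separation, the window atoms of the two configurations have the same indices and heights. Thus $\xi_l'$ is a $\sigma_1$-regular colouring of $u$. By (9) and (10), $\|S_u(\xi_l')-S_u(\xi_l)\|\le\tau$.

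Lemma 4(b) now gives $b_k=b_k'$ whenever $w_k>Q^{A_1}\varepsilon_3$. Together with (10), this yields
$$\Delta\le2Q^{A_1}\varepsilon_3=2rQ^{-5}<\Delta,$$
a contradiction. Hence $\Delta\le Q^{A+3}e^{-\lambda M}$. ∎

### B.5 Proof of part (ii)

Now $\Delta\le Q^{A+3}/n$. Consider the window $(1/n,r]$ with $r=Q^{A+6}/n$, and use the lemmas with $A+6$ in place of $A$. Shrink $\mathcal G$ by requiring that:

- $1/n$ is calm, and no $\log w_k$ is within $M^{-2}$ of $\log r$;
- the profile in this window is generic, and the conclusions of Lemmas 2(a) and 5 hold there;
- the conclusions of Lemmas 2(c) and 4(a) hold for the families specified below.

All these hold w.h.p. As before, the upper atoms of $\omega$ and $\omega'$ correspond and have equal labels. It suffices to show that the integers $v_i=[w_i]_n-[w_i']_n$, $i\le K$, all vanish.

Let $\bar u$ list the positive counts of the non-upper atoms of $\omega$, and let $\bar\xi_l$ be their colouring in row $l$. Since $x_0\ge1/(en)$, at most $e\log M$ of these atoms lie below the window, each with count 1. So for any colouring, $S_{\bar u}$ differs from the window sum $S_u$ by at most $2\log^2M$. Equality of the sketches reads
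$$S_{\bar u}(\bar\xi_l)+S_v(\eta_l)=S_{\bar u'}(\bar\xi'_l)\quad\text{for all }l.\tag{11}$$
The argument of Step 1 applies to this integer vector $v$. It shows that $v$ has fewer than $N$ nonzero entries.

Suppose $v_k\ne0$. Under random colourings, write $j$ for the colour of atom $k$, and compare the laws of
$$\big(j,\ S_{\bar u}(\bar\xi)+S_v(\eta)\big)\qquad\text{and}\qquad\big(j,\ S_{\bar u'}(\bar\xi')\big).$$
For each of the $\exp(O(N\log M))$ possible tuples $(\bar u,\bar u',v,k)$, fix a set attaining the total variation distance between these laws. In Lemma 2(c), use the events that either pair lies in this set, together with the event that the window colouring is $\sigma_0$-regular. By (11), the two pairs have the same empirical distribution over the rows. Their laws are therefore within $2M^{-\alpha/3}$ in total variation.

Let $\mu$ be the law of $S_{\bar u'}(\bar\xi')$. Given $j$, the first sum has a fixed law translated by $v_k\mathbf e_j$, while the second has law $\mu$. Comparing each $j$ with $J$ shows that translation by $v_k\mathbf e_j$ moves $\mu$ by $O(M^{-\alpha/3})$ in total variation. With $L=\lfloor M^{\alpha/4}\rfloor$, translation by $v_kz$ therefore moves $\mu$ by $o(1)$, uniformly over $z\in[L]^d$.

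Let $\mathcal R$ be the set of points within $\tau/2$ of $S_{u'}(\zeta)$ for some $\sigma_0$-regular $\zeta$. Calmness and Lemma 2(c) give $\mu(\mathcal R)\ge1-\alpha-o(1)$. Hence $\mu(\mathcal R-v_kz)\ge1/2$ for all $z\in[L]^d$. For the density
$$g(y)=\frac1{2\tau L}\sum_{i=1}^L\mathbf 1\big[|y-iv_k|\le\tau\big]\le\frac2L,$$
this implies $\mathrm{Ov}_{u'}(g)\ge\frac12(2\tau)^{-d}$.

There are only $M^{O(1)}$ such densities, so Lemma 4(a) applies to them. It gives
$$\mathrm{Ov}_{u'}(g)\le M^\beta(2/L)^\delta=O(M^{-\alpha\delta/12}),$$
a contradiction. Thus $v=0$. ∎

## Appendix C. Proofs for Sections 3.3 and 4

### C.1 Proof of Theorem 4(i)

Choose $\lambda'\in(\lambda,\gamma)$. If $2n\le e^{\lambda'M}$, retain only $\lceil\log(2n)/\lambda'\rceil$ rows, and let $M$ denote this number. In that case we prove exact recovery. In either case, let $\mathcal G$ be the set given by Theorem 3 for $\lambda'$ and $2n$.

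Draw $U$ uniformly from $[n]$. Choose any $\omega'\in\mathcal G$ with $\mathbf W_{2n}(\omega')=\mathbf C+U\chi(a)$. Output the largest count with label $a$ in $\omega'$, minus $U$. If there is no such configuration or atom, output 0.

Let $\mathcal D$ be the multiset of (count, label) pairs of the sample, with the count of the query raised to $f+U$. Let $\Pi_{2n}$ be the multiset of pairs $([w_k]_{2n},b_k)$ with positive count. By Lemma 1, the non-query part of $\mathcal D$ has the law of $\Pi_{2n}$ given $T_{2n}\le n$. This event has probability bounded away from zero. Given that part, $f+U$ takes each value with probability at most $1/n$.

For any set $\mathcal B$ of multisets, the Mecke formula and the Cauchy–Schwarz inequality therefore give
$$\Pr[\mathcal D\in\mathcal B]\le\frac Cn\sum_{i\le2n}\sum_bp(b)\Pr[\Pi_{2n}\cup\{(i,b)\}\in\mathcal B]=\frac C{\theta n}\mathbb E\big[T_{2n}\mathbf 1[\Pi_{2n}\in\mathcal B]\big]\le C'\Pr[\Pi_{2n}\in\mathcal B]^{1/2}.$$
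So w.h.p. $\mathcal D$ is the rounding of some $\omega\in\mathcal G$, and then $\mathbf W_{2n}(\omega)=\mathbf W_{2n}(\omega')$.

W.h.p. $U\ge n/M$. At most $M$ other symbols have count at least $n/M$, and each has label $a$ with probability at most $(\max_jp_j)^M$. Hence w.h.p. $f+U$ is the largest count with label $a$ in $\omega$.

If $2n>e^{\lambda'M}$, Theorem 3(i) gives
$$|\hat f-f|\le2+2nM^Ce^{-\lambda'M}\le ne^{-\lambda M}.$$
Otherwise Theorem 3(ii) gives $\hat f=f$. Fixing the best value of $U$ makes the estimator deterministic. ∎

### C.2 An information bound at finite $n$

The next lemma plays the role of Proposition 2 at finite $n$. Like Lemma 1, it holds for every linear sketch. In that setting labels are feature vectors, and $\chi$ appends a final coordinate 1. We write $H$ for Shannon entropy.

Suppose $B\to\infty$, $B=O(\log n)$ and $\log\log n=o(B)$. Choose $t=o(B)$ with $\log\log n=o(t)$, and put $n_0=\lceil ne^{-t}\rceil$. Independently of $\Pi$ and of each other, draw a label $a$ and a count $U$ with $\Pr[U=i]\propto1/i$ for $n_0<i\le n$. Put $\mathbf Z=\mathbf W_n+U\chi(a)$.

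**Lemma 6.** *We have $H(U)\ge\log n-o(B)$ and $I(U,a;\mathbf Z)\le(1+o(1))B/\theta$.*

*Proof.* The first claim holds because $\max_i\Pr[U=i]\le1/n_0$.

In law, $\mathbf W_n$ is $\mathbf W_{n_0}$ plus a Poisson number of independent copies of $U\chi(a)$. This number has mean $\mu=\theta t+O(1)$. Split the compound Poisson sum into $m$ i.i.d. pieces, and let $\mathbf X$ be one further piece.

By data processing, successive pieces add non-increasing amounts of entropy (Kaimanovich and Vershik, 1983). Conditioning on the number of terms in $\mathbf X$ then gives
$$H(\mathbf W_n)-H(\mathbf W_{n_0})\ge m\big[H(\mathbf W_n+\mathbf X)-H(\mathbf W_n)\big]\ge\mu e^{-\mu/m}\big[H(\mathbf Z)-H(\mathbf W_n)\big].$$
The last bracket equals $I(U,a;\mathbf Z)$.

Now construct $\mathbf W_n$ and $\mathbf W_{n_0}$ from the same $\Pi$. By Lemma 1, each coordinate of $\mathbf W_n-\lfloor(n/n_0)\mathbf W_{n_0}\rfloor$ has mean absolute value $O(e^t\log n)$. Its entropy is thus at most $t+\log\log n+O(1)$. Therefore
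$$H(\mathbf W_n)-H(\mathbf W_{n_0})\le H(\mathbf W_n\mid\mathbf W_{n_0})\le(1+o(1))(B+1)t.$$
Combine the two displays and let $m\to\infty$. ∎

We also need a reduction. Extend a given estimator arbitrarily to all integer inputs, and define
$$\hat T=n-\hat f\big(\mathbf W_n+(n-T_n)\chi(a),\ a\big).\tag{12}$$
This is a function of $a$ and $\mathbf W_n-T_n\chi(a)$. The last coordinate of $\mathbf Z$ is $T_n+U$, and
$$\mathbf Z-(T_n+U)\chi(a)=\mathbf W_n-T_n\chi(a).$$
Hence $\hat U=T_n+U-\hat T$ is a function of $(\mathbf Z,a)$, and $|\hat U-U|=|\hat T-T_n|$.

### C.3 Proofs of Theorem 4(ii) and Corollary 5

Suppose that the success probability of an estimator stays bounded away from zero along a subsequence. By Lemma 1, there is $s>0$ such that
$$\Pr\big[|\hat T-T_n|\le ne^{-\lambda M}\big]\ge s\tag{13}$$
along it. We show that no function $\hat T$ of $(\mathbf W_n-T_n\chi(a),a)$ can satisfy (13).

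First let $\gamma>0$, and fix $\lambda'\in(0,\gamma)$. We can write $\mathbf Z=\mathbf W_n(\Pi^+)$, where $\Pi^+$ is $\Pi$ with one extra atom. That atom has label $a$ and a weight that is log-uniform on $(x_{n_0},1]$. The total variation distance between $\Pi^+$ and $\Pi$ is that between $1+\mathrm{Poisson}(\mu)$ and $\mathrm{Poisson}(\mu)$, which tends to zero. So w.h.p. $\Pi^+$ lies in the set $\mathcal G$ of Theorem 3 for $\lambda'$. Since $\mu=o(M)$, w.h.p. the extra atom is among its $M$ heaviest.

From $\mathbf Z$ alone, choose $\omega'\in\mathcal G$ with $\mathbf W_n(\omega')=\mathbf Z$, if one exists. Form two lists of candidate pairs $(i,b'_k)$ with $k\le M$.

- The long list requires $|i-nw_k'|\le1+nM^Ce^{-\lambda'M}$. It has at most $ne^{-\lambda'M+o(M)}$ elements. By Theorem 3(i), it contains $(U,a)$ w.h.p.
- The short list requires $|i-\hat U(\mathbf Z,b_k')|\le ne^{-\lambda M}$. Since $n\ge e^{\lambda M}$, it has at most $3Mne^{-\lambda M}$ elements. It contains $(U,a)$ with probability at least $s-o(1)$.

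There are at most $nJ^M$ pairs in all. Condition on whether $(U,a)$ is in the short list, only in the long list, or in neither. This gives
$$H(U,a\mid\mathbf Z)\le\log n-\big[s\lambda+(1-s)\lambda'\big]M+o(M).$$
On the other hand, $H(U,a)\ge\log n+M\mathsf H-o(M)$. Lemma 6 with $B=dM$ yields
$$\mathsf H+s\lambda+(1-s)\lambda'\le d/\theta=\mathsf H+\gamma.$$
Letting $\lambda'\uparrow\gamma$ contradicts $\lambda>\gamma$.

If $\gamma=0$, choose $\theta'<\theta$ whose exponent lies in $(0,\lambda)$. Given the observation for mass $\theta'$, add the contribution of a simulated Poisson process of mass $\theta-\theta'$. Apply $\hat T$ and subtract the simulated total count. After fixing the best outcome of the simulation, this gives (13) for $\theta'$, which we have excluded. Theorem 4(ii) follows.

For the first claim of Corollary 5, apply Theorem 4(i) with $\gamma/(1+\epsilon)<\lambda<\gamma$. Then $ne^{-\lambda M}\to0$, and the estimator is integer-valued. For the second claim, extra rows can be ignored, so we may assume $M=\lfloor(1-\epsilon)M^*\rfloor$. Apply Theorem 4(ii) with $\lambda=\gamma/(1-\epsilon)$. ∎

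### C.4 Proof of Theorem 6

(i) Suppose an estimator succeeds. Fix a small $\epsilon>0$ and put $n_1=\lceil\epsilon n\rceil$. The law of $\mathbf W_{n_1}$ is that of $\mathbf W_n$ given that no count exceeds $n_1$. This event has probability bounded away from zero. Also $\Pr[T_{n_1}>n]\le\theta n_1/n$.

Apply (12) with $(\mathbf W_{n_1},T_{n_1})$ in place of $(\mathbf W_n,T_n)$. By Lemma 1, the result is within $ne^{-\lambda B}$ of $T_{n_1}$ with probability at least $1-\theta\epsilon-o(1)$. Construct $U$ and $\mathbf Z$ from $n_1$. The reduction in Appendix C.2 and Fano's inequality give
$$H(U\mid\mathbf Z,a)\le\log n-(1-\theta\epsilon)\lambda B+o(B).$$
Since $I(U;\mathbf Z\mid a)\le I(U,a;\mathbf Z)$, Lemma 6 implies $(1-\theta\epsilon)\lambda\le1/\theta$. Let $\epsilon\downarrow0$.

(ii) Choose $J$ with $1/\theta-\log J/(J-1)>\lambda$. Take $M=\lfloor B/(J-1)\rfloor$ and apply Theorem 4(i).

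(iii) By Lemma 1, w.h.p. at least $K=\lfloor\theta\lambda B/2\rfloor$ symbols other than the query have counts above $ne^{-\lambda B}$. Given the sample, the query collides with one of them in every row with probability at least
$$(1-e^{-K/J})^{2B/J}\ge\exp\big(-2(\log2)^2B/K\big).$$
This uses the usual Bloom filter inequality $-x\log(1-e^{-x})\le(\log2)^2$. The right side is bounded away from zero.

Finally, fix $\epsilon\in(0,1)$. By Corollary 5 with $J$ large, $(1+\epsilon)\theta\log n$ counters suffice for exact recovery. A sketch with at most $(1-\epsilon)\theta\log n$ counters can be padded with zero counters until $B=\lfloor(1-\epsilon)\theta\log n\rfloor$. Part (i) with $\lambda=1/((1-\epsilon)\theta)$ then rules out exact recovery w.h.p. ∎
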